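\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{mydef}{Definition}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\AP}{AP}
\DeclareMathOperator{\Rec}{Rec}
\DeclareMathOperator{\CAT}{CAT}
\newcommand{\N}{\mathbb{N}}
\newcommand{\wto}{\overset{w}\to}

\begin{document}

\title[Iterates of nonexpansive operators in $\CAT(0)$ spaces]{On the iterates of nonexpansive operators in $\CAT(0)$ spaces without averagedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The iterates of a nonexpansive, quasi $\alpha$-firmly nonexpansive operator on a complete $\CAT(0)$ space are known to converge weakly to a fixed point. We describe the iterates of an arbitrary nonexpansive operator. Outside a set of times of density zero, each orbit either tends to infinity or is weakly asymptotic to a unique almost periodic orbit. In particular the $\alpha$-firm inequality can be replaced by a strict decrease of the distance to one fixed point. The iterates then converge weakly along a set of density one, and their projections onto the fixed point set converge strongly to the same limit, with no regularity condition. The result is sharp: in three-dimensional $\CAT(0)$ spaces the density of the exceptional times can decay arbitrarily slowly, even for an operator that has a fixed point and strictly decreases all distances. As an application we treat cyclic projections onto convex sets that need not intersect.
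\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}
Let $T$ be a nonexpansive operator with a fixed point on a Hilbert space. By a theorem of Opial \cite{Opial} the iterates $x_n:=T^nx_0$ converge weakly to a fixed point as soon as they are {\em asymptotically regular}, meaning that $\|x_{n+1}-x_n\|\to0$. Averaged operators have this property. B\"erd\"ellima \cite{Ber} proposed a substitute for averagedness in a complete $\CAT(0)$ space $(X,d)$. An operator with $\Fix T\neq\emptyset$ is {\em quasi $\alpha$-firmly nonexpansive}, where $\alpha\in(0,1)$, if
\begin{equation}\label{eq:firm}
d(Tx,p)^2\leqslant d(x,p)^2-\frac{1-\alpha}{\alpha}\,d(x,Tx)^2,\qquad\forall x\in X,\ \forall p\in\Fix T.
\end{equation}
His general convergence theorem \cite[Theorem 3]{Ber} says that the iterates of a nonexpansive operator satisfying \eqref{eq:firm} converge weakly to some $x^*\in\Fix T$. Under a further regularity condition it also gives $P_{\Fix T}x_n\to x^*$.

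Related results are due to Ariza-Ruiz, L\'opez-Acedo and Nicolae \cite{ALN}. The weak convergence statement was extended to $p$-uniformly convex spaces by B\"erd\"ellima, Lauster and Luke \cite{BLL}, and it holds for strongly quasi nonexpansive operators with a demiclosedness property, see Worapitpong et al.\ \cite{WCKT}. These two extensions relax nonexpansiveness, but their hypotheses still force asymptotic regularity. This is a real restriction: Lytchak and Petrunin \cite{LP} showed that in a $\CAT(0)$ space even a product of three projections need not be asymptotically regular. For general nonexpansive operators Khatibzadeh and Pouladi obtained almost periodicity of bounded orbits in locally compact spaces \cite{KP1}, and weak convergence of ergodic means under an additional four point condition \cite{KP2}.

Here we keep nonexpansiveness and drop every other assumption on the operator, in an arbitrary complete $\CAT(0)$ space. Theorem \ref{th:general} shows that, along a set of times of density one, an orbit tends to infinity if $\Fix T=\emptyset$, and is otherwise weakly asymptotic to a unique almost periodic orbit. So if $\Fix T\neq\emptyset$, all orbits converge weakly along sets of density one exactly when all almost periodic points are fixed (Theorem \ref{th:fixed}). This is the case, for instance, if \eqref{eq:firm} holds at a single fixed point $p$ with a constant $\alpha$ that may depend on $x$. Theorem \ref{th:fixed} also contains \cite[Theorem 3]{Ber} without its regularity condition. One might expect the exceptional times to disappear when $T$ strictly decreases distances, as they do for linear operators on a Hilbert space by a theorem of Foguel \cite{Foguel}. Theorem \ref{th:example} shows that they do not, and that their density obeys no rate of decay.

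The main difficulty is that $T$ is not weakly continuous. If $x_{n_k}\wto u$, then $x_{n_k+1}$ need not converge weakly to $Tu$. However, any failure of this kind lowers an asymptotic radius, and by a Baire category argument the radius cannot drop along a generic recurrent limit of the times.

Section \ref{s:concepts} fixes the terminology. Section \ref{s:tools} studies almost periodic points and asymptotic centers. The convergence theorems and their application to cyclic projections are in Section \ref{s:main}, and the example is in Section \ref{s:example}.

\section{Preliminary definitions and notations}\label{s:concepts}

\subsection{$\CAT(0)$ spaces and projections}
Throughout, $(X,d)$ is a complete $\CAT(0)$ space and $\N=\{0,1,2,\dots\}$. The facts in this subsection and the next can be found in \cite{Bacak,BH}. We write $[x,y]$ for the geodesic segment from $x$ to $y$, and $(1-t)x\oplus ty$ for its point at distance $td(x,y)$ from $x$. The metric is jointly convex, and any four points satisfy
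\begin{equation}\label{eq:quad}
d(x,y')^2+d(y,x')^2\leqslant d(x,y)^2+d(x',y')^2+2d(x,x')d(y,y').
\end{equation}
We call $h:X\to\mathbb R$ {\em strongly convex} if
$$h((1-t)x\oplus ty)\leqslant(1-t)h(x)+th(y)-t(1-t)d(x,y)^2$$
for all $x,y\in X$ and $t\in[0,1]$. The functions $d(z,\cdot)^2$ are strongly convex. A continuous strongly convex function $h$ has a unique minimizer $c$, and \cite[Proposition 2.2.17]{Bacak}
\begin{equation}\label{eq:variance}
h(c)+d(c,y)^2\leqslant h(y),\qquad\forall y\in X.
\end{equation}
The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and
\begin{equation}\label{eq:proj}
d(x,C)^2+d(P_Cx,y)^2\leqslant d(x,y)^2,\qquad\forall x\in X,\ \forall y\in C.
\end{equation}

\subsection{Weak convergence}
The {\em asymptotic center} of a bounded sequence $(x_n)$ is the minimizer of the strongly convex function $\limsup_nd(x_n,\cdot)^2$. The sequence {\em converges weakly} to $u$, written $x_n\wto u$, if $u$ is the asymptotic center of each of its subsequences. For bounded sequences this agrees with the definition used in \cite{Ber}, see \cite[Proposition 3.1.3]{Bacak}. Weak limits of subsequences are called {\em weak cluster points}. Every bounded sequence has one, and it converges weakly if it has only one. Convergence {\em along} an infinite set $D\subseteq\N$ refers to the subsequence $(x_n)_{n\in D}$.

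\subsection{Nonexpansive operators}
An operator $T:X\to X$ is {\em nonexpansive} if $d(Tx,Ty)\leqslant d(x,y)$ for all $x,y$. Its fixed point set is closed and convex. It is nonempty if some orbit is bounded, since the asymptotic center of that orbit is fixed. If $d(Tx,Ty)=d(x,y)$, then $T$ maps $[x,y]$ isometrically onto $[Tx,Ty]$, because geodesics are unique.

\begin{mydef}
A point $x$ is recurrent if $\liminf_{n\to\infty}d(T^nx,x)=0$. It is almost periodic if it is recurrent and its orbit is totally bounded. The sets of such points are denoted by $\Rec T$ and $\AP T$.
\end{mydef}

Thus $\Fix T\subseteq\AP T\subseteq\Rec T$, and $\AP T$ is empty exactly when $\Fix T$ is. If $x$ is recurrent, the nonincreasing sequence $(d(T^{m+j}x,T^mx))_m$ has $d(T^jx,x)$ as a cluster value. Hence
\begin{equation}\label{eq:rec}
d(T^{m+j}x,T^mx)=d(T^jx,x),\qquad\forall x\in\Rec T,\ \forall m,j\in\N.
\end{equation}

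\subsection{Sets of times}
A set $E\subseteq\N$ has {\em density} $\delta$ if $|E\cap[0,N]|/N\to\delta$. It has {\em Banach density zero} if $\sup_m|E\cap[m,m+N]|/N\to0$, which implies density zero. An {\em IP set} consists of all sums of finitely many distinct terms of an infinite increasing sequence of positive integers.

Let $\beta\N$ be the compact Hausdorff space of ultrafilters on $\N$, see \cite{HS}. The sets $\overline E=\{\omega\in\beta\N:E\in\omega\}$ are open and closed, and they form a base of its topology. Let $\sigma:\beta\N\to\beta\N$ be the continuous extension of $n\mapsto n+1$. For $V,V'\subseteq\beta\N$ put
$$R(V,V'):=\{j\in\N:V\cap\sigma^{-j}V'\neq\emptyset\}.$$
We call a nonempty closed set $W\subseteq\beta\N$ {\em transitive} if $\sigma W\subseteq W$ and $R(V,V')$ is infinite for all nonempty relatively open $V,V'\subseteq W$.

\section{Almost periodic points and asymptotic centers}\label{s:tools}
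In this section $T:X\to X$ is nonexpansive and $x_n:=T^nx_0$.

\subsection{Some preliminary results}
That a nonexpansive operator is isometric on the strong limit set of an orbit goes back to Edelstein \cite{Edelstein}, see also Dafermos and Slemrod \cite{DS}. We need the following version.

\begin{lemma}\label{l:AP}
The set $\AP T$ is closed and convex, and $T$ maps it isometrically onto itself.
\end{lemma}
\begin{proof}
Clearly $T(\AP T)\subseteq\AP T$. If $d(x,x')<\varepsilon$ with $x'\in\AP T$, then the orbit of $x$ lies within $\varepsilon$ of a totally bounded set and $\liminf_nd(T^nx,x)\leqslant2\varepsilon$. Hence $\AP T$ is closed.

Let $x,y\in\AP T$ and $\varepsilon>0$. By total boundedness there is an infinite set of exponents $n$ for which the points $T^nx$ lie within $\varepsilon$ of each other, and so do the points $T^ny$. Taking differences of exponents and using \eqref{eq:rec}, we obtain $n_k\to\infty$ with $T^{n_k}x\to x$ and $T^{n_k}y\to y$. The nonincreasing sequence $d(T^nx,T^ny)$ is therefore constant. So $T$ is isometric on $\AP T$, and
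$$T^n((1-t)x\oplus ty)=(1-t)T^nx\oplus tT^ny.$$
By joint convexity of the metric, $(1-t)x\oplus ty$ is recurrent and has a totally bounded orbit. Finally, a subsequence of $(T^{n_k-1}x)$ converges to some $w\in\AP T$, and $Tw=x$.
\end{proof}

The next lemma adapts the usual argument for the projections of a Fej\'er monotone sequence, which is also used in \cite{Ber}.

\begin{lemma}\label{l:shadow}
Let $C$ be a nonempty closed convex set which $T$ maps isometrically onto itself. Then there is $z\in C$ with $d(P_Cx_n,T^nz)\to0$.
\end{lemma}
\begin{proof}
Define $z_n\in C$ by $T^nz_n=P_Cx_n$. For $m\geqslant n$ we have $d(z_m,z_n)=d(P_Cx_m,T^mz_n)$, so \eqref{eq:proj} gives
$$d(x_m,C)^2+d(z_m,z_n)^2\leqslant d(x_m,T^mz_n)^2\leqslant d(x_n,T^nz_n)^2=d(x_n,C)^2.$$
Thus $d(x_n,C)$ is nonincreasing and $(z_n)$ is a Cauchy sequence. Its limit $z$ satisfies $d(P_Cx_n,T^nz)=d(z_n,z)\to0$.
\end{proof}

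We also use two standard ways of passing from sets of integers to dynamics, see Furstenberg \cite{Furstenberg} and \cite{HS}.

\begin{lemma}\label{l:transitive}
Let $E\subseteq\N$.
\begin{enumerate}[(i)]
\item If $E$ does not have Banach density zero, then $\overline E$ meets a transitive set which is the support of a $\sigma$-invariant Radon probability measure.
\item If $E$ contains $a+F$, where $a\in\N$ and $F$ is an IP set, then $\overline E$ meets a transitive set.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Choose intervals with lengths tending to infinity in which the proportion of $E$ is bounded below by a positive constant. A weak$^*$ cluster point of the uniform distributions on these intervals is an invariant probability measure on $\beta\N$ giving positive mass to $\overline E$. By the Krein--Milman theorem there is an extreme, hence ergodic, invariant probability measure $\mu$ with $\mu(\overline E)>0$. Its support $W$ meets $\overline E$ and satisfies $\sigma W\subseteq W$. Let $V,V'\subseteq W$ be nonempty and relatively open. The invariant set $\bigcap_m\bigcup_{j\geqslant m}\sigma^{-j}V'$ has measure at least $\mu(V')>0$. So it has measure one and meets $V$. Hence $R(V,V')$ is infinite.

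(ii) By \cite[Theorem 5.12]{HS} the set $F$ belongs to a nonprincipal ultrafilter $\omega$ that is idempotent, which means that $\{j:\sigma^j\omega\in\overline A\}\in\omega$ for every $A\in\omega$. In particular every neighborhood of $\omega$ contains $\sigma^j\omega$ for infinitely many $j$. Let $W$ be the closure of $\{\sigma^j\omega:j\in\N\}$. It contains $\sigma^a\omega\in\overline E$. Nonempty relatively open sets $V,V'\subseteq W$ contain points $\sigma^l\omega$ and $\sigma^{l'}\omega$ respectively. For infinitely many $j\geqslant l$ we have $\sigma^{j+l'}\omega\in V'$, and then $j+l'-l\in R(V,V')$.
\end{proof}

\subsection{Asymptotic centers along ultrafilters}
For $\omega\in\beta\N$ define
$$h_\omega(y):=\lim_{n\to\omega}d(x_n,y)^2\in[0,\infty],\qquad r(\omega):=\inf_{y\in X}h_\omega(y).$$
For each $y$ the map $\omega\mapsto h_\omega(y)$ is continuous, so the sets $\{r<a\}$ are open. If $r(\omega)<\infty$, then $h_\omega$ is finite, continuous and strongly convex, and we denote its minimizer by $c(\omega)$. Since $d(x_{n+1},Ty)\leqslant d(x_n,y)$, we have $h_{\sigma\omega}(Ty)\leqslant h_\omega(y)$. Taking $y=c(\omega)$ and applying \eqref{eq:variance} to $h_{\sigma\omega}$ gives
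\begin{equation}\label{eq:drop}
r(\sigma\omega)+d\big(c(\sigma\omega),Tc(\omega)\big)^2\leqslant r(\omega)\qquad\text{whenever }r(\omega)<\infty.
\end{equation}
This inequality is our substitute for weak continuity of $T$.

\begin{proposition}\label{p:generic}
Let $W$ be a transitive set with $r_*:=\inf_Wr<\infty$. Then $G:=\{\omega\in W:r(\omega)=r_*\}$ is dense in $W$, and $c(\omega)\in\Rec T$ for every $\omega\in G$. If $W$ is the support of a $\sigma$-invariant Radon probability measure, then $c(\omega)\in\AP T$ for every $\omega\in G$.
\end{proposition}
\begin{proof}
For $l\geqslant1$ the set $U_l:=\{\omega\in W:r(\omega)<r_*+1/l\}$ is nonempty and relatively open, and $\sigma U_l\subseteq U_l$ by \eqref{eq:drop}. By transitivity every nonempty relatively open subset of $W$ meets some $\sigma^jU_l$, so $U_l$ is dense. By Baire's theorem $G=\bigcap_lU_l$ is dense in $W$. Since $r\geqslant r_*$ on $W$, inequality \eqref{eq:drop} shows that $\sigma G\subseteq G$ and
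\begin{equation}\label{eq:equivariant}
c(\sigma^j\omega)=T^jc(\omega),\qquad\forall\omega\in G,\ \forall j\in\N.
\end{equation}

Fix $\omega\in G$ and put $u:=c(\omega)$. For $\varepsilon>0$ consider the relatively open neighborhood
$$V_\varepsilon:=\{\omega'\in W:h_{\omega'}(u)<r_*+\varepsilon^2\}$$
of $\omega$. By \eqref{eq:variance} each $\omega'\in V_\varepsilon$ satisfies $d(c(\omega'),u)^2\leqslant h_{\omega'}(u)-r(\omega')<\varepsilon^2$. If $j\in R(V_\varepsilon,V_\varepsilon)$, then the nonempty relatively open set $V_\varepsilon\cap\sigma^{-j}V_\varepsilon$ contains some $\omega'\in G$. By \eqref{eq:equivariant} and nonexpansiveness,
\begin{equation}\label{eq:return}
d(T^ju,u)\leqslant d\big(T^ju,T^jc(\omega')\big)+d\big(c(\sigma^j\omega'),u\big)<2\varepsilon.
\end{equation}
As $R(V_\varepsilon,V_\varepsilon)$ is infinite, $u$ is recurrent.

Now let $W$ be the support of an invariant measure $\mu$, and suppose that the orbit of $u$ is not totally bounded. Then there are $\varepsilon>0$ and an infinite set $J\subseteq\N$ with $d(T^iu,T^ju)\geqslant2\varepsilon$ for distinct $i,j\in J$. The sets $\sigma^{-j}V_\varepsilon$, $j\in J$, all have measure $\mu(V_\varepsilon)>0$, so two of them intersect, say for $i<j$. Then $j-i\in R(V_\varepsilon,V_\varepsilon)$, and \eqref{eq:return} gives $d(T^ju,T^iu)\leqslant d(T^{j-i}u,u)<2\varepsilon$, a contradiction.
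\end{proof}

\section{Convergence of the iterates}\label{s:main}

\subsection{A general theorem}
Since $T(\AP T)\subseteq\AP T$, the distances $d(x_n,\AP T)$ along an orbit are nonincreasing. We put
$$\rho:=\lim_nd(x_n,\AP T),$$
with $\rho=\infty$ if $\Fix T=\emptyset$. For $y\in X$ and $s\geqslant0$ let $E(y,s):=\{n\in\N:d(x_n,y)\leqslant s\}$.

\begin{thm}\label{th:general}
Let $(X,d)$ be a complete $\CAT(0)$ space, $T:X\to X$ a nonexpansive operator and $x_n:=T^nx_0$.
\begin{enumerate}[(i)]
\item For every $y\in X$ and $s<\rho$ the set $E(y,s)$ has Banach density zero. If $\Rec T=\AP T$, then it also contains no set $a+F$ with $a\in\N$ and $F$ an IP set.
\item If $\Fix T=\emptyset$, then $d(x_n,x_0)\to\infty$ along a set of density one.
\item If $\Fix T\neq\emptyset$, then there is a unique $z\in\AP T$ with the following property. For some set $D\subseteq\N$ of density one, every increasing sequence $(n_k)$ in $D$ and every $u\in X$,
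\begin{equation}\label{eq:asymptotic}
x_{n_k}\wto u\quad\Longleftrightarrow\quad T^{n_k}z\to u.
\end{equation}
Moreover $d(P_{\AP T}x_n,T^nz)\to0$ along the whole sequence.
\end{enumerate}
\end{thm}
\begin{proof}
Suppose that one of the assertions in (i) fails for $E=E(y,s)$. Let $W$ be the transitive set given by the corresponding part of Lemma \ref{l:transitive}. Every $\omega\in\overline E$ satisfies $r(\omega)\leqslant h_\omega(y)\leqslant s^2$, so Proposition \ref{p:generic} applies to $W$. The nonempty relatively open set $W\cap\overline E$ contains some $\omega\in G$, and in both cases $u:=c(\omega)$ belongs to $\AP T$. But then $d(x_n,u)\geqslant\rho$ for all $n$, so that
$$\rho^2\leqslant h_\omega(u)=r(\omega)\leqslant s^2.$$
This contradiction proves (i).

Next we find a set $D$ of density one such that
\begin{equation}\label{eq:liminf}
\liminf_{n\in D,\ n\to\infty}d(x_n,y)\geqslant\rho,\qquad\forall y\in X.
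\end{equation}
We may assume $\rho>0$. The closed convex hull $Y$ of the orbit is separable, being the closure of a set obtained from the orbit by repeatedly adding midpoints. List the sets $E(y,s)$, with $y$ in a countable dense subset of $Y$ and $s<\rho$ rational, and let $F_l$ be the union of the first $l$ of them. By (i) there are $M_1<M_2<\cdots$ with $|F_l\cap[0,N]|\leqslant N/l$ for $N\geqslant M_l$. Put
$$D:=\N\setminus\bigcup_l\big(F_l\cap[M_l,M_{l+1})\big).$$
If $M_l\leqslant N<M_{l+1}$, then all integers in $[0,N]\setminus D$ lie in $F_l$. So $D$ has density one. Each $F_l\cap D$ is finite, which gives \eqref{eq:liminf} on a dense subset of $Y$, and hence on $Y$. It extends to $X$ because $d(x_n,y)\geqslant d(x_n,P_Yy)$. For $\rho=\infty$ this proves (ii).

Let $\Fix T\neq\emptyset$, so that $(x_n)$ is bounded. Lemmas \ref{l:AP} and \ref{l:shadow} give $z\in\AP T$ with $d(P_{\AP T}x_n,T^nz)\to0$, and therefore $d(x_n,T^nz)\to\rho$. If $n_k\in D$ and $T^{n_k}z\to u$, then $d(x_{n_k},u)\to\rho$. By \eqref{eq:liminf} the point $u$ is the asymptotic center of every subsequence of $(x_{n_k})$, that is, $x_{n_k}\wto u$. Conversely, let $x_{n_k}\wto u$. By what was just shown, every convergent subsequence of $(T^{n_k}z)$ has limit $u$. The orbit of $z$ is relatively compact, so $T^{n_k}z\to u$.

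Finally, suppose that $z'\in\AP T$ satisfies \eqref{eq:asymptotic} with a set $D'$ of density one. Choose an increasing sequence $(n_k)$ in $D\cap D'$ such that $(x_{n_k})$ converges weakly. Then $d(z,z')=d(T^{n_k}z,T^{n_k}z')\to0$, so $z=z'$.
\end{proof}

\subsection{Convergence to a fixed point}
Call a bounded sequence $(x_n)$ {\em weakly asymptotically regular} if $x_{n_k}\wto u$ and $x_{n_k+1}\wto v$ imply $u=v$, for every increasing sequence $(n_k)$. This certainly holds when $d(x_n,x_{n+1})\to0$.

\begin{thm}\label{th:fixed}
Let $(X,d)$ be a complete $\CAT(0)$ space and $T:X\to X$ a nonexpansive operator with $\Fix T\neq\emptyset$. For every orbit $x_n:=T^nx_0$ the strong limit $x^*:=\lim_nP_{\Fix T}x_n$ exists, and the following hold.
\begin{enumerate}[(i)]
\item Every orbit of $T$ converges weakly along some set of density one if and only if $\AP T=\Fix T$. In that case the limit is $x^*$.
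\item Suppose that for one point $p\in\Fix T$
\begin{equation}\label{eq:strict}
d(Tx,p)<d(x,p),\qquad\forall x\notin\Fix T.
\end{equation}
Then $\Rec T=\Fix T$. Hence $x_n\wto x^*$ along a set of density one, and both conclusions of Theorem \ref{th:general}(i) hold.
\item The whole sequence $(x_n)$ converges weakly if and only if it is weakly asymptotically regular. In that case the limit is $x^*$.
\end{enumerate}
\end{thm}
\begin{proof}
The existence of $x^*$ is Lemma \ref{l:shadow} with $C=\Fix T$.

(i) If $\AP T=\Fix T$, then $z=x^*$ in Theorem \ref{th:general}, and \eqref{eq:asymptotic} gives $x_n\wto x^*$ along $D$. Conversely, suppose that the orbit of $x\in\AP T$ converges weakly along a set $D$ of density one. Being relatively compact, it converges strongly along $D$. The set $D$ contains infinitely many pairs $n,n+1$, so \eqref{eq:rec} gives $d(Tx,x)=0$.

(ii) If $x\notin\Fix T$, then $d(T^nx,p)\leqslant d(Tx,p)<d(x,p)$ for all $n\geqslant1$. So $x$ is not recurrent.

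(iii) Necessity is clear. Assume weak asymptotic regularity and let $x_{n_k}\wto u$. Then $u$ is the only weak cluster point of $(x_{n_k+1})$, and by induction $x_{n_k+j}\wto u$ for every $j\in\N$. Put $r_j:=\limsup_kd(x_{n_k+j},u)^2$. By \eqref{eq:variance},
$$r_{j+1}+d(u,Tu)^2\leqslant\limsup_kd(x_{n_k+j+1},Tu)^2\leqslant r_j.$$
Thus $j\,d(u,Tu)^2\leqslant r_0$ for all $j$, and $u\in\Fix T$. Now \eqref{eq:proj} with $C=\Fix T$ yields
$$\limsup_kd(x_{n_k},x^*)^2+d(x^*,u)^2\leqslant\limsup_kd(x_{n_k},u)^2.$$
Since $u$ is the asymptotic center of $(x_{n_k})$, we get $u=x^*$. So $x^*$ is the only weak cluster point of $(x_n)$.
\end{proof}

\begin{corollary}\label{c:firm}
If $T$ is nonexpansive and quasi $\alpha$-firmly nonexpansive, then $x_n\wto x^*$ and $P_{\Fix T}x_n\to x^*$ for the same point $x^*\in\Fix T$.
\end{corollary}
\begin{proof}
Summing \eqref{eq:firm} along the orbit gives $\sum_nd(x_n,x_{n+1})^2<\infty$, so Theorem \ref{th:fixed}(iii) applies.
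\end{proof}

The regularity condition in \cite[Theorem 3]{Ber} can thus be deleted. The corollary covers the cyclic and averaged projection operators of \cite{Ber} for sets with a common point.

\medskip
\noindent\textbf{Historical remarks:} For unitary operators Theorem \ref{th:general}(iii) is the splitting of Koopman and von Neumann \cite{KvN} into a discrete and a weakly mixing part. It was extended to linear contractions by Jacobs and by de Leeuw and Glicksberg \cite{dLG}. The assertion on IP sets is modelled on the mild mixing of Furstenberg and Weiss, see \cite{Furstenberg}. In a proper space the exceptional set in Theorem \ref{th:general}(ii) is not needed, by a theorem of Ca\l ka \cite{Calka}. In a Hilbert space it is needed, by Edelstein's example of a fixed point free isometry with a recurrent point \cite{Edelstein}. Theorem \ref{th:fixed}(iii) is due to Bruck \cite{Bruck} in Hilbert spaces. Its $\CAT(0)$ version and Corollary \ref{c:firm} use only standard arguments with asymptotic centers and may be known to specialists.

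\subsection{Cyclic projections}
Let $C_1,\dots,C_m\subseteq X$ be nonempty closed convex sets, not assumed to intersect, and put $P:=P_{C_m}\cdots P_{C_1}$. In the examples of \cite{LP} the operator $P$ reverses a segment or rotates a disc. By Theorem \ref{th:fixed}(i), almost periodic motion is the only obstruction to weak convergence of bounded orbits along sets of density one. We show that such motion requires a {\em flat rectangle}, that is, an isometric copy in $X$ of a Euclidean rectangle with nonempty interior.

\begin{thm}\label{th:cyclic}
Let $(X,d)$ be a complete $\CAT(0)$ space without flat rectangles and $x_n:=P^nx_0$. Then $\Rec P=\Fix P$. If $\Fix P\neq\emptyset$, then along a set of density one $(x_n)$ converges weakly to the strong limit of $(P_{\Fix P}x_n)$. Otherwise it tends to infinity along a set of density one.
\end{thm}
\begin{proof}
Let $C$ be nonempty, closed and convex. Adding \eqref{eq:proj} for the pairs $(x,P_Cy)$ and $(y,P_Cx)$ and using \eqref{eq:quad}, we get
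\begin{equation}\label{eq:parallel}
d(P_Cx,P_Cy)^2+\big(d(x,C)-d(y,C)\big)^2\leqslant d(x,y)^2.
\end{equation}
Suppose $d(P_Cx,P_Cy)=d(x,y)>0$. Then $P_C$ maps $[x,y]$ isometrically onto $[P_Cx,P_Cy]$, and by \eqref{eq:parallel} the function $d(\cdot,C)$ has a constant value $a$ on $[x,y]$. Every point of either segment is thus at distance exactly $a$ from the other segment. By the sandwich lemma \cite[II.2.12(2)]{BH} their convex hull is isometric to $[0,d(x,y)]\times[0,a]$. Hence $a=0$, and $P_C$ fixes $x$ and $y$.

Suppose now that $x\in\Rec P$ and $y:=Px\neq x$. By \eqref{eq:rec} we have $d(Px,Py)=d(x,y)$, so each factor of $P$ preserves the distance between the successive images of $x$ and $y$. By the first paragraph each factor fixes both points. Then $Px=x$, a contradiction. The remaining assertions follow from Theorems \ref{th:general} and \ref{th:fixed}.
\end{proof}

\section{Sharpness}\label{s:example}

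\begin{thm}\label{th:example}
Let $(\theta_N)$ be positive numbers tending to zero. There are a complete separable three-dimensional $\CAT(0)$ space $X$, an operator $T:X\to X$ with a fixed point $o$, and an orbit $x_n=T^nx_0$ such that:
\begin{enumerate}[(i)]
\item $d(Tx,Ty)<d(x,y)$ whenever $x\neq y$;
\item $(x_n)$ does not converge weakly;
\item if $x_n\wto o$ along a set $D$, then $|\{n\leqslant N:n\notin D\}|\geqslant\theta_NN$ for infinitely many $N$.
\end{enumerate}
\end{thm}

The space will be the Euclidean cone over a complex without short essential loops. Cones over graphs of large girth were used for a different purpose by Gromov and Kondo, see \cite{Kondo}.

\subsection{The space}
Choose positive integers $q_1,L_1,q_2,L_2,\dots$ in this order so that, with $N_k:=q_kL_k$,
\begin{equation}\label{eq:scales}
\theta_{101N_k}\leqslant\frac1{101q_k},\qquad q_{k+1}\geqslant1000N_k.
\end{equation}
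For $i\in\N$ put
$$a_i:=1+\frac1{10(i+1)},\qquad\kappa_i:=\frac{a_{i+1}}{a_i},\qquad b_i:=\frac1{5(i+1)}.$$
Then $1<a_i\leqslant1.1$ and
\begin{equation}\label{eq:slack}
1-\kappa_i^2\geqslant1-\kappa_i\geqslant\frac1{11(i+1)(i+2)}>b_i^2.
\end{equation}

Fix $k\geqslant1$ and a residue class $I\subseteq\N$ modulo $q_k$. The {\em comb} $A_{k,I}$ is the half-line $[0,\infty)$ with a unit segment, the $i$th {\em tooth}, attached at $t_i:=i/(10N_k)$ for every $i\in I$. The {\em star} $Z_{k,I}$ consists of segments of lengths $a_i$, $i\in I$, called {\em legs}, with a common endpoint $*$. Both are complete metric trees, so the product $A_{k,I}\times Z_{k,I}$ is a complete $\CAT(0)$ space. We call it a {\em block of scale $k$}.

Take the disjoint union of all blocks and of two sequences of {\em marked points} $\xi_n,\eta_n$, $n\in\N$. For every block $A_{k,I}\times Z_{k,I}$ and every $i\in I$ identify
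$$(\text{tip of the $i$th tooth},\,*)\ \text{ with }\ \xi_{100N_k+i},\qquad(t_i,\,\text{tip of the $i$th leg})\ \text{ with }\ \eta_i.$$
Let $\Sigma$ be the resulting space with its length metric, and let $\angle$ be the minimum of this metric and $\pi$. Points in different components have $\angle=\pi$, and the points $\xi_n$ with $n<100N_1$ are isolated. A marked point lies in at most one block of each scale.

Inside a block, the distance between distinct marked points with indices $i,i'\in I$ is
\begin{equation}\label{eq:distances}
\begin{cases}
2+|t_i-t_{i'}|&\text{for }\xi_{100N_k+i},\ \xi_{100N_k+i'},\\
\big(|t_i-t_{i'}|^2+(a_i+a_{i'})^2\big)^{1/2}&\text{for }\eta_i,\ \eta_{i'},\\
\big((1+|t_i-t_{i'}|)^2+a_{i'}^2\big)^{1/2}&\text{for }\xi_{100N_k+i},\ \eta_{i'}.
\end{cases}
\end{equation}
All of these are at least $\sqrt2$. So a small ball in $\Sigma$ is a ball in a block, or a union of such balls glued at one marked point. It follows that $\Sigma$ is complete and locally $\CAT(0)$.

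\begin{lemma}\label{l:CAT1}
The space $(\Sigma,\angle)$ is $\CAT(1)$.
\end{lemma}
\begin{proof}
We first show that every loop of length less than $2\pi$ is null-homotopic. Suppose not. After straightening finitely many short arcs, the loop is a finite concatenation of geodesics of blocks. Repeatedly delete constant pieces, and replace two consecutive pieces in the same block by one geodesic of that block. This keeps the homotopy class and does not increase the length. We end with a closed chain of at least two {\em steps}. Each step joins two distinct marked points inside a block, and cyclically consecutive steps lie in different blocks, so they have different scales. There are at most four steps, since $5\sqrt2>2\pi$.

Give $\xi_n$ and $\eta_n$ the {\em label} $n$, and call a step {\em mixed} if it joins a point $\xi$ and a point $\eta$. By \eqref{eq:distances} a step of scale $k$ has $|t_i-t_{i'}|<7$, so $|i-i'|<70N_k$. If it is not mixed, it has length at least $2$ and changes the label by a nonzero multiple of $q_k$. If it is mixed, the label of its $\xi$ end exceeds that of its $\eta$ end by a number in $(30N_k,170N_k)$. In both cases the change of label has absolute value in $[q_k,170N_k)$.

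Let $k$ be the largest scale in the chain. By \eqref{eq:scales} the steps of smaller scale together change the label by less than $q_k$. The total change is zero, so the scale $k$ occurs at least twice. Hence there are exactly four steps, and exactly two opposite ones have scale $k$. The number of mixed steps is even. If it is at most two, the length is at least $4+2\sqrt2>2\pi$. If it is four, the two steps of scale $k$ both go from $\eta$ to $\xi$, or both from $\xi$ to $\eta$. Together they change the label by more than $60N_k$, which the other steps cannot compensate. Both cases are impossible.

By the Cartan--Hadamard theorem \cite[II.4.1]{BH} the universal cover of each component of $\Sigma$ is $\CAT(0)$. If $\angle(\zeta,\zeta')<\pi$, then by the above exactly one lift of $\zeta'$ lies at distance less than $\pi$ from a given lift of $\zeta$. The geodesic between these lifts projects to a geodesic from $\zeta$ to $\zeta'$. A geodesic triangle of perimeter less than $2\pi$ is null-homotopic, so it lifts to a geodesic triangle with the same side lengths. The covering map is nonexpansive, so the triangle satisfies the $\CAT(0)$ inequality, and hence the $\CAT(1)$ inequality.
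\end{proof}

Let $X$ be the Euclidean cone over $\Sigma$. Its points are written $\lambda\zeta$ with $\lambda\geqslant0$ and $\zeta\in\Sigma$, its apex is $o$, and
$$d(\lambda\zeta,\lambda'\zeta')^2=\lambda^2+\lambda'^2-2\lambda\lambda'\cos\angle(\zeta,\zeta').$$
The cone over a complete $\CAT(1)$ space is a complete $\CAT(0)$ space by Berestovskii's theorem \cite[I.5.9 and II.3.14]{BH}. As a countable union of segments and of compact cones over rectangles, $X$ is separable and has topological dimension three.

\subsection{The operator}
Define $S:\Sigma\to\Sigma$ by $S\xi_n:=\xi_{n+1}$ and $S\eta_n:=\eta_{n+1}$, and as follows on a block of scale $k$. Map it into the block of the same scale with the next residue class, translating the half-line by $1/(10N_k)$, sending the $i$th tooth isometrically onto the $(i+1)$st tooth, and sending the $i$th leg linearly onto the $(i+1)$st leg. This is compatible with the identifications. The map is isometric in the comb factor and multiplies lengths on the $i$th leg by $\kappa_i$.

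On a comb of scale $k$ let $f_1$ be the continuous function which is constant on each tooth and is given on the half-line by
$$f_1(t):=\frac1{5(1+100N_k+10N_kt)}.$$
Its slope is at most $f_1/10$ in absolute value. On a star let $f_2$ grow linearly along the $i$th leg from $0$ at $*$ to $b_i$ at the tip. Its slope there is at most $b_i$. On each block put $\varphi:=\max(f_1,f_2)$. Then $\varphi(\xi_n)=\varphi(\eta_n)=b_n$ in every block containing these points, and we use the same values at the isolated points. So $\varphi:\Sigma\to(0,1/5]$ is well defined. Set $To:=o$ and
$$T(\lambda\zeta):=\big(\lambda\cos\varphi(\zeta)\big)\,S\zeta.$$

\begin{proof}[Proof of Theorem \ref{th:example}]
(i) Note that $d(Tx,o)<d(x,o)$ for $x\neq o$. Let $x\neq y$. If $o\in[x,y]$, then
$$d(Tx,Ty)\leqslant d(Tx,o)+d(o,Ty)<d(x,y).$$
If $x$ and $y$ lie on the ray over a single point $\zeta$, their distance is multiplied by $\cos\varphi(\zeta)<1$.

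In the remaining case $[x,y]$ can be parametrized as $\vartheta\mapsto\lambda(\vartheta)\zeta(\vartheta)$, where $\lambda$ is smooth and positive and $\zeta$ is a unit speed geodesic of $\Sigma$ of length in $(0,\pi)$ \cite[I.5.10]{BH}. The squared speed of this curve is $\dot\lambda^2+\lambda^2$. The geodesic $\zeta$ consists of finitely many straight pieces, each lying in the product of an edge of a comb and a leg. Consider a piece that uses the $i$th leg, with speeds $v_1,v_2$ in the two factors, so that $v_1^2+v_2^2=1$. There $S\zeta$ has squared speed $v_1^2+\kappa_i^2v_2^2$, and almost everywhere
$$\dot\varphi^2\leqslant(f_1/10)^2v_1^2+b_i^2v_2^2.$$
Since $f_1/10\leqslant\varphi/10<\sin\varphi$, inequality \eqref{eq:slack} gives
$$\dot\varphi^2+(v_1^2+\kappa_i^2v_2^2)\cos^2\varphi\leqslant\big((f_1/10)^2+\cos^2\varphi\big)v_1^2+(b_i^2+\kappa_i^2)v_2^2<1.$$
By the Cauchy--Schwarz inequality $(\dot\lambda\cos\varphi-\lambda\dot\varphi\sin\varphi)^2\leqslant\dot\lambda^2+\lambda^2\dot\varphi^2$. The image of $[x,y]$ under $T$ is therefore a Lipschitz curve whose squared speed is almost everywhere
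$$(\dot\lambda\cos\varphi-\lambda\dot\varphi\sin\varphi)^2+\lambda^2(v_1^2+\kappa_i^2v_2^2)\cos^2\varphi<\dot\lambda^2+\lambda^2.$$
Integrating the speeds gives $d(Tx,Ty)<d(x,y)$.

(ii) and (iii) Start at $x_0:=1\xi_0$. Then $x_n=\lambda_n\xi_n$ with $\lambda_n=\prod_{i<n}\cos b_i$. Since $\sum_ib_i^2<\infty$, the numbers $\lambda_n=d(x_n,o)$ decrease to some $\rho>0$. Put
$$E_k:=\{100N_k+q_kl:0\leqslant l\leqslant L_k\},\qquad E:=\bigcup_kE_k.$$
For $n=100N_k+i\in E_k$ the points $\xi_n$ and $\eta_0$ lie in the same block of scale $k$, and $t_i\leqslant1/10$. By \eqref{eq:distances},
$$\angle(\xi_n,\eta_0)\leqslant\ell:=1.1\sqrt2<\frac\pi2.$$
With $y:=(\rho\cos\ell)\eta_0$ we obtain
$$\limsup_{n\in E}d(x_n,y)^2\leqslant\rho^2+\rho^2\cos^2\ell-2\rho^2\cos^2\ell=\rho^2\sin^2\ell<\rho^2.$$
So no subsequence of $(x_n)_{n\in E}$ has asymptotic center $o$. By (i) we have $\Fix T=\{o\}$, and by Theorem \ref{th:fixed}(iii) the only possible weak limit of $(x_n)$ is $o$. This proves (ii).

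If $x_n\wto o$ along $D$, then $D\cap E$ is finite, so $D\cap E_k=\emptyset$ for all large $k$. For such $k$ and $N=101N_k$, condition \eqref{eq:scales} gives
$$|\{n\leqslant N:n\notin D\}|\geqslant L_k=\frac N{101q_k}\geqslant\theta_NN.$$
This proves (iii).
\end{proof}

\end{document}
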